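\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\dprod}[2]{\langle #1, #2\rangle}

\begin{document}

\title{A Short Proof of the Memory-Capacity Law\\ for Graph Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qiu found that graph embeddings built from the Hadamard product and from the tensor product hold, up to constants, equally many edges per stored parameter. We prove this with one short argument for each scheme, valid for compositions of every order. We obtain Qiu's Hadamard recovery bounds with their stated constants. The tensor bounds are false as printed, and we prove them with the best possible leading constant in the exponent. The same arguments show that recovery fails above capacity.
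\end{abstract}

\section{Intro}
A bind-and-sum embedding gives each vertex a random code of dimension $d$, binds the two codes of each edge, and adds the results. Qiu \cite{Qiu}, in work later merged into \cite{QiuMerged}, compared two such embeddings. The Hadamard product with Rademacher codes uses $d$ parameters, and Smolensky's tensor product \cite{Smolensky} with spherical codes uses $d^2$. The main result of \cite{Qiu} is that, for an operation of order $n$, they hold about $d^{1/n}$ and $d^{(n+1)/n}$ edges respectively. Both therefore have capacity-memory ratio $d^{-(n-1)/n}$.

The derivation in \cite{Qiu} works through four cases, two for each scheme, and extrapolates to general $n$. It expands the noise edge by edge and treats the resulting terms as independent, which they are not once edges are composed. It also bounds the probability of recovery only from below. The rigorous analyses known to us concern queries that are linear in the stored memory. These include \cite{Thomas} and \cite{Clarkson} for Hadamard bindings, and \cite{Nichani} and \cite{Barnfield} for outer products. The closest is \cite{Barnfield}, where the Gaussian picture of the scores and the exponent $d^2/(4k)$ for $k$ stored pairs appear for Gaussian codes and $n=1$.

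In this paper we avoid the edge-by-edge expansion, and so treat all orders together. A Hadamard score is a sum over $d$ independent coordinates, and one Chernoff bound suffices. For the tensor product we keep the nuisance edges in a single matrix $N$ and make two observations. First, each application of $N$ stretches a vector by nearly the same factor. Second, every term of a score except the signal pairs two different vertices, and so is small. The first observation uses a known device: adaptive queries to a rotation-invariant matrix behave like fixed ones (see \cite{Sun} and \cite{Lu}). Our limiting success probability is the formula familiar from Gaussian-noise models of superposition \cite{Frady}. Beyond elementary probability, we quote only the central limit theorem and concentration of measure on spheres.

\section{Notation and Terminology}
We use the same letter for a vertex and its code, and distinct vertices have independent codes. The order $n\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it. The graph has $k\ge\max(n,2)$ edges in total, so the $k$ of \cite{Qiu} is our $k-1$. We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis. A \emph{sign} is a uniform element of $\{-1,1\}$.

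\section{Random Codes}
We begin with the standard facts that we need about each kind of code.

\subsection{Spherical Codes}
A spherical code is a uniform point of the unit sphere in $\mathbb{R}^d$. Let $\xi$ denote its first coordinate. By rotation invariance, its dot product with a fixed vector $z$ is $\|z\|$ times a copy of $\xi$.

\begin{theorem}[Spherical Code Properties]\label{sphere}
Let $d\ge3$.
\begin{enumerate}
\item $Ee^{\lambda\xi}\le e^{\lambda^2/(2d)}$ for all real $\lambda$, and $\sqrt d\,\xi\to N(0,1)$ in law as $d\to\infty$.
\item Let $f\ge0$ be a function of any number of independent spherical codes, and suppose it is $\Lambda$-Lipschitz in the Euclidean norm of their concatenation. With absolute constants $C_0,c_0>0$,
\[
P\Big(\big|f-\sqrt{Ef^2}\big|>\Lambda a\Big)\le C_0e^{-c_0da^2}\qquad(a>0).
\]
\end{enumerate}
\begin{proof}
The odd moments of $\xi$ vanish, and
\[
E\xi^{2m}=\frac{(2m-1)!!}{d(d+2)\cdots(d+2m-2)}.
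\]
Comparison with Gaussian moments gives the first claim. The second, with $Ef$ in place of $\sqrt{Ef^2}$, is the concentration inequality for products of spheres \cite{MS,Ledoux}. Integrating that inequality gives $\mathrm{Var}(f)=O(\Lambda^2/d)$. The two centers thus differ by $O(\Lambda/\sqrt d)$, which only changes the constants.
\end{proof}
\end{theorem}

\subsection{Rademacher Codes}
A Rademacher code is a vector of $d$ independent signs. One coordinate of a Hadamard score will have the law of the variable $Y$ below.

\begin{theorem}[Rademacher Code Properties]\label{rad}
For independent signs $b_1,\dots,b_k$, put $g=b_1+\dots+b_k$ and $Y=b_1\cdots b_n\,g^n/n!$.
\begin{enumerate}
\item $EY=1$, $|Y|\le k^n$, and every moment of $Y$ is nonnegative.
\item $Eg^{2m}\le(2m-1)!!\,k^m$, and for fixed $m$ the ratio of the two sides tends to $1$ as $k\to\infty$.
\end{enumerate}
\begin{proof}
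A monomial in the signs has mean $1$ if all its exponents are even, and mean $0$ otherwise. Exactly $n!$ terms of $g^n$ cancel $b_1\cdots b_n$, and $|g|\le k$, so the first claim follows. Each term of $g^{2m}$ with mean $1$ arises by pairing the $2m$ factors and giving each pair an index. It arises only once if the $m$ indices are distinct. This gives the second claim.
\end{proof}
\end{theorem}

\section{Binding Comparison Overview}
Our graph consists of a path $v_0\to\dots\to v_n$ and $k-n$ nuisance edges $q_j\to r_j$, with all these vertices distinct. Its embedding is
\[
G=\sum_{i=1}^n\psi(v_{i-1},v_i)+\sum_{j=1}^{k-n}\psi(q_j,r_j),
\]
where $\psi(x,y)$ is $x\odot y$ or $xy^T$. The operation of order $n$ composes $n$ copies of $G$, and it should return the edge $(s_0,t_0)=(v_0,v_n)$. This edge competes with $M$ false candidates $(s_\ell,t_\ell)$. Here $t_1,\dots,t_M$ are distinct new vertices, and each $s_\ell$ is either $v_0$ or a further new vertex. For $0\le\ell\le M$ the scores are
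\[
S_\ell=\dprod{s_\ell\odot t_\ell}{G^{\odot n}}\quad\text{(Hadamard)},\qquad S_\ell=s_\ell^TG^nt_\ell\quad\text{(tensor)}.
\]
Correct recovery is the event $A=\{S_0>S_\ell\text{ for all }\ell\ge1\}$.

The case $n=1$, $s_\ell=v_0$ is the vertex query of \cite[Section 7]{Qiu}, and $n=2$ is the edge composition of \cite[Section 8]{Qiu}. For these two orders, the stated bounds on $1-P(A)$ are
\[
Me^{-d/(4k^n-2)}\quad\text{(Hadamard)},\qquad Me^{-d^{n+1}/(k-1)^n}\quad\text{(tensor)},
\]
the second being derived through approximate inequalities.

We shall see that recovery is governed by the signal-to-noise ratio
\[
\gamma=\frac{c_nd}{k^n}\quad\text{(Hadamard)},\qquad\gamma=\frac{d^{n+1}}{k^n}\quad\text{(tensor)},\qquad\text{where }c_n=\frac{(n!)^2}{(2n-1)!!}.
\]
For independent standard Gaussians $Z_0,\dots,Z_M$, define
\[
\Psi(\gamma)=P\Big(\sqrt\gamma+Z_0>\max_{1\le\ell\le M}Z_\ell\Big).
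\]
This function is continuous and strictly increasing, from $\Psi(0)=1/(M+1)$ to $\Psi(\infty)=1$.

\section{Vertex Queries and Edge Composition}

\subsection{Hadamard Product and Rademacher Codes}
In this scheme the coordinates never interact, so it is enough to study one of them.

\begin{theorem}[Hadamard/Rademacher Recovery]\label{had}
For all $d$, $k$ and $M$,
\[
P(A)\ge1-Me^{-d/(4k^n-2)}.
\]
If $M$ is fixed, $d\to\infty$ and $\gamma\to\gamma_0<\infty$, then $P(A)\to\Psi(\gamma_0)$.
\begin{proof}
In one coordinate, the $k$ edge codes are independent signs $b_1,\dots,b_k$, since each edge contains a vertex absent from the earlier ones. The true candidate $v_0\odot v_n$ has coordinate $b_1\cdots b_n$, and each false candidate contains a new sign. Hence $(S_0,\dots,S_M)/n!$ is a sum of $d$ independent copies of
\[
(Y,\sigma_1Y,\dots,\sigma_MY),
\]
where the $\sigma_\ell$ are signs independent of each other and of $Y$. For $\lambda>0$, Markov's inequality gives
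\[
P(S_0\le S_\ell)\le\Big(Ee^{-\lambda(1-\sigma_\ell)Y/2}\Big)^d=\Big(\frac{1+Ee^{-\lambda Y}}{2}\Big)^d.
\]
By the union bound, it suffices to find $\lambda$ with $Ee^{-\lambda Y}\le1-1/(2k^n-1)$.

If $n=1$, then $Y$ is $1$ plus a sum of $k-1$ independent signs. Taking $\lambda=1/(k-1)$,
\[
Ee^{-\lambda Y}=e^{-\lambda}(\cosh\lambda)^{k-1}\le e^{-1/(2k-2)}\le1-\frac1{2k-1}.
\]
If $n\ge2$, then $c_n\ge c_2=4/3$, so $EY^2\le\frac34k^n$. Take $\lambda=k^{-n}$. Theorem \ref{rad} gives $|\lambda Y|\le1$ and $E\sinh(\lambda Y)\ge\lambda$. Since $\cosh x\le1+\frac47x^2$ on $[-1,1]$ and $k^n\ge4$,
\[
Ee^{-\lambda Y}\le1+\tfrac47\lambda^2EY^2-\lambda\le1-\frac4{7k^n}\le1-\frac1{2k^n-1}.
\]

For the limit, note that $k\to\infty$, so $EY^2\sim k^n/c_n$ and $EY^4=O((EY^2)^2)$. Divide the sum of $d$ copies by $\sqrt{d\,EY^2}$. Its mean tends to $(\sqrt{\gamma_0},0,\dots,0)$ and its covariance to the identity. Lyapunov's central limit theorem gives the claim.
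\end{proof}
\end{theorem}

The cases $n=1$ and $n=2$ of the bound are Theorems 7.2 and 8.2 of \cite{Qiu}.

\subsection{Tensor Product and Spherical Codes}
Here the embedding is
\[
G=N+\sum_{i=1}^nv_{i-1}v_i^T,\qquad N=\sum_jq_jr_j^T,
\]
and $N$ is independent of the path and of the candidates. For the next two theorems, assume $d\ge\max(n,3)$, let $d^{-1/2}\le\epsilon\le1$, and put
\[
L=1+\sqrt{k/d},\qquad\eta=\epsilon+1/L\le2.
\]
We say that an estimate holds \emph{typically} if, for each $\delta>0$, it fails with probability at most $\delta e^{-d\epsilon^2}$ once its implied constants are large enough in terms of $n$ and $\delta$. By the union bound, any $O(1)$ typical estimates typically hold together. Because $d\epsilon^2\ge1$, Theorem \ref{sphere} shows that typically
\begin{equation}\label{typ}
\xi=O(\epsilon)\qquad\text{and}\qquad f=\sqrt{Ef^2}+O(\Lambda\epsilon).
\end{equation}

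\subsubsection{Error Norms}
We first show that each application of $N$ multiplies length by about $L$.

\begin{theorem}[Growth of the Noise]\label{growth}
For a fixed unit vector $x$, typically
\[
\|N^mx\|=L^m(1+O(\eta))\qquad(0\le m\le n).
\]
The same holds for $N^T$, which has the law of $N$.
\begin{proof}
Write $Nx=\sum_j\alpha_jq_j$ with $\alpha_j=\dprod{r_j}{x}$. The norm $\|\alpha\|$ is $1$-Lipschitz in the $r_j$ and has mean square $(k-n)/d$, so typically $\|\alpha\|=L+O(1)$ by \eqref{typ}. Given $\alpha$, the norm $\|Nx\|$ is $\|\alpha\|$-Lipschitz in the $q_j$ and has mean square $\|\alpha\|^2$. Thus typically
\[
\|Nx\|=\|\alpha\|(1+O(\epsilon))=L(1+O(\eta)).
\]
Applying this to the unit vectors $e_i$ and $(e_i+e_{i'})/\sqrt2$, $i\ne i'$, we find that typically
\begin{equation}\label{gram}
\dprod{Ne_i}{Ne_{i'}}=L^2\big(\mathbf 1_{i=i'}+O(\eta)\big)\qquad(1\le i,i'\le n).
\end{equation}

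Now we choose axes that follow the orbit of $x$. Condition on the $q_j$ and put $u_1=x$. Once $u_i$ is chosen, reveal the coordinates $\dprod{r_j}{u_i}$ for all $j$. They determine $Nu_i$. If $i<n$, choose by a fixed measurable rule a unit vector $u_{i+1}$, orthogonal to $u_1,\dots,u_i$, such that $Nu_i\in\mathrm{span}(u_1,\dots,u_{i+1})$.

At each stage the unrevealed parts of the $r_j$ are conditionally independent and uniform on spheres in the remaining subspace, with radii determined by the revealed coordinates. The conditional law of the next coordinates is therefore the same whichever axis comes next. Hence $(Nu_1,\dots,Nu_n)$ has the law of $(Ne_1,\dots,Ne_n)$, and \eqref{gram} typically holds with the $u_i$ in place of the $e_i$. In that case
\[
\|Ny\|=L\|y\|(1+O(\eta))\qquad\text{for all }y\in\mathrm{span}(u_1,\dots,u_n).
\]
This span contains $x,Nx,\dots,N^{n-1}x$, and we apply the estimate to each in turn.
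\end{proof}
\end{theorem}

\subsubsection{Statistical Error}
The next estimate gives both the recovery bound and its converse.

\begin{theorem}[Tensor/Spherical Scores]\label{scores}
There are independent copies $\xi_0,\dots,\xi_M$ of $\xi$ such that, for each $\ell$, typically
\[
S_\ell=\mathbf 1_{\ell=0}+L^n\big(\xi_\ell+O(\epsilon\eta)\big).
\]
\begin{proof}
Expand $G^n$ into $(n+1)^n$ words in the letters $N$ and $v_{i-1}v_i^T$. The codes $t_0,\dots,t_M$ are independent of each other, of $N$, and of all the $s_\ell$. So the word $N^n$ contributes
\[
s_\ell^TN^nt_\ell=\|(N^T)^ns_\ell\|\,\xi_\ell
\]
with independent copies $\xi_\ell$ of $\xi$. By Theorem \ref{growth} and \eqref{typ}, this is typically $L^n(\xi_\ell+O(\epsilon\eta))$.

A word containing $h\ge1$ path edges contributes
\[
(s_\ell^TN^{m_0}v_{i_1-1})\,(v_{i_1}^TN^{m_1}v_{i_2-1})\cdots(v_{i_h}^TN^{m_h}t_\ell),\qquad m_0+\dots+m_h=n-h.
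\]
Each factor $x^TN^my$ is at most $\|(N^T)^mx\|$ in absolute value, so it is typically $O(L^m)$. If $x$ and $y$ are different vertices, then $y$ is independent of $(N^T)^mx$, and the factor is typically $O(\epsilon L^m)$. A word with such a mismatch therefore typically contributes $O(\epsilon L^{n-1})=O(\epsilon\eta L^n)$.

If there is no mismatch, then $t_\ell=v_{i_h}$, which forces $\ell=0$ and $i_h=n$. Reading from the left then gives $i_1=1,\ i_2=2,\ \dots,\ i_h=h$. So $h=n$, the word is the path itself, and it contributes exactly $1$.
\end{proof}
\end{theorem}

\begin{theorem}[Tensor/Spherical Recovery]\label{tensor}
There is a constant $C$, depending only on $n$, such that for all $d$, $k$ and $M$,
\[
P(A)\ge1-2M\exp\Big(-\frac{d^{n+1}}{4(\sqrt k+C\sqrt d)^{2n}}\Big).
\]
If $M$ is fixed, $d\to\infty$ and $\gamma\to\gamma_0<\infty$, then $P(A)\to\Psi(\gamma_0)$.
\begin{proof}
Let $K\ge1$ be the implied constant of Theorem \ref{scores} for $\delta=1/2$. Put $\epsilon=(L+4K)^{-n}$ and $C=1+4K$. By the union bound, it suffices to show that $P(S_0\le S_\ell)\le2e^{-d\epsilon^2/4}$. This is trivial if $d\epsilon^2<1$. Otherwise $d\ge25^n$, and Theorem \ref{scores} applies with $\eta\le2/L$. Outside an event of probability at most $e^{-d\epsilon^2}$,
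\[
S_0-S_\ell\ge1-L^n(\xi_\ell-\xi_0)-4K\epsilon L^{n-1}.
\]
Since $\epsilon(L^n+4KL^{n-1})\le1$, the right side is positive unless $\xi_\ell-\xi_0\ge\epsilon$. By Theorem \ref{sphere} and Chernoff's bound, that event has probability at most $e^{-d\epsilon^2/4}$.

For the limit, note that $L\to\infty$ and $\sqrt d/L^n\to\sqrt{\gamma_0}$. Take $\epsilon=z/\sqrt d$, where $z\to\infty$ so slowly that $\sqrt d\,\epsilon\eta=z^2/\sqrt d+z/L\to0$. By Theorems \ref{scores} and \ref{sphere}, the vector $\sqrt d\,L^{-n}(S_0,\dots,S_M)$ converges in law to $(\sqrt{\gamma_0}+Z_0,Z_1,\dots,Z_M)$.
\end{proof}
\end{theorem}

The exponent is of order $d^{n+1}/k^n$ whenever $k\ge d$, and it is asymptotic to $d^{n+1}/(4k^n)$ when $k/d\to\infty$. For $n=1,2$ this is the corrected form of Theorems 7.4 and 8.4 of \cite{Qiu}.

\section{Binding Comparison Summary}

\subsection{General Memory vs. Capacity Ratio}
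Fix $M\ge1$ and a target accuracy $p$ with $1/(M+1)<p<1$. The \emph{capacity} of a scheme is the largest $k$ for which $P(A)\ge p$. Its \emph{memory} is $d$ for the Hadamard product and $d^2$ for the tensor product.

\begin{theorem}[Memory and Capacity]\label{main}
Let $\gamma_p$ solve $\Psi(\gamma_p)=p$. As $d\to\infty$, the capacities of the Hadamard/Rademacher and tensor/spherical schemes are asymptotic to
\[
(c_n/\gamma_p)^{1/n}\,d^{1/n}\qquad\text{and}\qquad(1/\gamma_p)^{1/n}\,d^{(n+1)/n}
\]
respectively. In particular, both capacity-memory ratios are of order $d^{-(n-1)/n}$.
\begin{proof}
Along any sequence with $d\to\infty$ and $\gamma\to\gamma_0\in[0,\infty]$, we have $P(A)\to\Psi(\gamma_0)$. For finite $\gamma_0$ this is the limit in Theorems \ref{had} and \ref{tensor}, and for $\gamma_0=\infty$ it follows from their bounds. By compactness of $[0,\infty]$, we get $P(A)-\Psi(\gamma)\to0$ uniformly in $k$. So for each $\theta>0$ and all large $d$, every $k$ with $\gamma\ge(1+\theta)\gamma_p$ meets the target, and every $k$ with $\gamma\le(1-\theta)\gamma_p$ misses it. Solving for $k$ gives the result.
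\end{proof}
\end{theorem}

\subsection{Sharpness of the Tensor Bound}
The exponent in Theorem \ref{tensor} differs from the one printed in \cite{Qiu} in two ways. Both changes are forced, whatever constant is allowed in front of the exponential. To see this, take $M=1$.

First, the constant $1/4$ cannot be increased. The limiting failure probability is $P(Z_0>\sqrt{\gamma_0/2})$, whose logarithm is asymptotic to $-\gamma_0/4$ for large $\gamma_0$. Already at $\gamma_0=4$ it exceeds $0.07$, while the printed bound tends to $e^{-4}<0.02$.

Second, no bound of the form $e^{-cd^{n+1}/k^n}$ holds for all $k$. Fix $k\ge\max(n,3)$. If $v_n=-e_1$ and every other code is $e_1$, then $S_1=-S_0=(k-2)^n>0$. The scores are Lipschitz in the codes, with a constant independent of $d$. Recovery therefore fails whenever each code is within some fixed distance $\rho<1$ of these values. A spherical cap of radius $\rho$ has measure at least $(\rho/3)^d$, so the failure probability is at least $e^{-C'd}$ for some $C'=C'(n,k)$. Theorem \ref{tensor} gives an exponent of this order $d$ for fixed $k$.

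\section{Discussion}
The common ratio has a simple explanation. Each copy of $G$ amplifies the noise by about $\sqrt k$ under the Hadamard product and by about $\sqrt{k/d}$ under the tensor product. In both schemes the final query reduces the noise, relative to the signal, by a factor of $\sqrt d$. The tensor product thus tolerates $d$ times as many edges, and it uses $d$ times as many parameters. Theorem \ref{main} also identifies the constant: the Hadamard ratio is asymptotically $c_n^{1/n}$ times the tensor ratio. This factor is $1$ for vertex queries and $2/\sqrt3$ for edge composition.

We have kept the model of the recovery theorems in \cite{Qiu}, with disjoint nuisance edges and false candidates drawn from outside the graph. As there, composition serves as the representative higher-order operation. Graphs whose nuisance edges share vertices would need a separate analysis.

\begin{thebibliography}{99}

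\bibitem{Barnfield}
Nicholas Barnfield, Juno Kim, Eshaan Nichani, Jason~D. Lee, and Yue~M. Lu.
\newblock Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning.
\newblock arXiv:2605.05189, 2026.

\bibitem{Clarkson}
Kenneth~L. Clarkson, Shashanka Ubaru, and Elizabeth Yang.
\newblock Capacity analysis of vector symbolic architectures.
\newblock arXiv:2301.10352, 2023.

\bibitem{Frady}
E.~Paxon Frady, Denis Kleyko, and Friedrich~T. Sommer.
\newblock A theory of sequence indexing and working memory in recurrent neural networks.
\newblock {\em Neural Computation}, 30(6), 2018.

\bibitem{Ledoux}
Michel Ledoux.
\newblock {\em The Concentration of Measure Phenomenon}.
\newblock American Mathematical Society, 2001.

\bibitem{Lu}
Yue~M. Lu.
\newblock Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles.
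\newblock arXiv:2101.07464, 2021.

\bibitem{MS}
Vitali~D. Milman and Gideon Schechtman.
\newblock {\em Asymptotic Theory of Finite Dimensional Normed Spaces}.
\newblock Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem{Nichani}
Eshaan Nichani, Jason~D. Lee, and Alberto Bietti.
\newblock Understanding factual recall in transformers via associative memories.
\newblock arXiv:2412.06538, 2024.

\bibitem{Qiu}
Frank Qiu.
\newblock Memory and capacity of graph embedding methods.
\newblock arXiv:2208.08769, 2022.

\bibitem{QiuMerged}
Frank Qiu.
\newblock Graph embeddings via tensor products and approximately orthonormal codes.
\newblock arXiv:2208.10917, 2022.

\bibitem{Smolensky}
Paul Smolensky.
\newblock Tensor product variable binding and the representation of symbolic structures in connectionist systems.
\newblock {\em Artificial Intelligence}, 46(1):159--216, 1990.

\bibitem{Sun}
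Xiaoming Sun, David~P. Woodruff, Guang Yang, and Jialin Zhang.
\newblock Querying a matrix through matrix-vector products.
\newblock arXiv:1906.05736, 2019.

\bibitem{Thomas}
Anthony Thomas, Sanjoy Dasgupta, and Tajana Rosing.
\newblock A theoretical perspective on hyperdimensional computing.
\newblock {\em Journal of Artificial Intelligence Research}, 72, 2021.

\end{thebibliography}

\end{document}
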